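# The Masking Ratio Sets the Robustness Exponent of Self-Supervised Learning in Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting masked words yields representations on which linear classifiers do well. Luo, Wu, Weng, Zhou and Ge proved a guarantee of this kind for topic models. It covers polynomials whose degree is at most the number of masked words, needs a topic-word matrix of full rank, and loses a power of a condition number. We prove a guarantee with none of these restrictions. Suppose a fraction $r$ of the words is masked and the loss is within $\epsilon$ of optimal. Then the posterior mean of every bounded function of the topic proportions is linear in the representation, up to mean absolute error $\tilde O(\epsilon^{\min(r,1/2)/2})$. This holds for every topic-word matrix and every prior, once documents have length polylogarithmic in $1/\epsilon$. We show that the exponent is optimal for every $r$. For $r\ge 1/2$ the constants are absolute. For $r<1/2$ they are exponential in the number of topics, and we show that this is unavoidable.

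## 1 Introduction

Language models such as BERT (Devlin et al., 2019) are trained by hiding a fixed fraction of the words in a text and predicting them from the rest. A linear function of the trained model, called a linear probe, can then solve tasks that played no part in training.

Which tasks can be solved in this way? Luo et al. (2023) gave an answer for documents drawn from a topic model with an arbitrary prior. If $t$ words are masked and the topic-word matrix has full column rank, then the posterior mean of any polynomial of degree at most $t$ in the topic proportions is linear in the optimal prediction. If the loss is only within $\epsilon$ of optimal, the squared error is at most $2\|\beta\|^2\kappa^{2t}\epsilon$. Here $\beta$ lists the coefficients of the polynomial and $\kappa$ is a condition number.

This leaves out thresholds and other non-polynomial labels, as well as linearly dependent topics. The constant can also be exponential in $t$, and at a fixed masking ratio $t$ grows with the document. Does a small excess loss guarantee anything *uniformly* over topic models and tasks?

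We show that it does, and we determine the rate. Let $r$ be the fraction of masked words and $K$ the number of topics. In the worst case over models and bounded targets, the mean absolute error of the best linear probe is as follows.

| Masking ratio | Worst-case error | Dependence on $K$ |
|---|---|---|
| fixed $r<1/2$ | $\epsilon^{r/2}$, up to powers of $\log(1/\epsilon)$ | exponential, and necessarily so |
| fixed $r\ge 1/2$ | $\epsilon^{1/4}$, up to constants | none |

The first row needs documents of length at least a constant (depending on $r$) times $\log^3(1/\epsilon)$. Apart from this, the bounds do not depend on the length, the vocabulary, the topic-word matrix or the prior.

The main new tool is an inequality for mixtures. If two priors give nearly the same distribution to $t$-word documents, then they give nearly the same distribution to $n$-word documents, with the distance raised to a power close to $t/n$.

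### 1.1 Related Works

**Theory of Self-Supervised Learning.** The closest work is Luo et al. (2023), which builds on the analysis of contrastive learning in topic models by Tosh et al. (2020a). Other guarantees for linear probes assume approximate conditional independence together with a rank condition (Lee et al., 2020), or assume that the two views are redundant about the label (Tosh et al., 2020b). We assume neither. Saunshi et al. (2021) showed that excess loss $\epsilon$ costs $O(\sqrt\epsilon)$ on any task that a probe with bounded coefficients solves from the true word distribution. We use this step too. They assume that such a probe exists, whereas we prove that it does and bound its size. Our warm-up uses the positivity of the operator linking two identically distributed views, which also underlies HaoChen et al. (2021) and Zhai et al. (2024).

**The Masking Ratio.** Wettig et al. (2022) found that large models can benefit from masking far more than the customary 15%. Zhang et al. (2022, 2026) relate the ratio to downstream error through a label error and the spectrum of a graph. Cai and Shi (2026) study how the mask schedule affects recovery of the joint distribution. We know of no earlier result in which the ratio is identified as the optimal exponent of the excess loss.

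**Extrapolation of Mixtures.** The idea of combining linear programming duality with Hadamard's convexity theorems comes from population recovery and species estimation (Moitra and Saks, 2013; Polyanskiy et al., 2017; Polyanskiy and Wu, 2019). Teh and Polyanskiy (2023) used complex analysis to compare the total variation of Poisson and Gaussian mixtures with a scalar parameter in a fixed interval. We need a total variation bound in many variables, with no loss in the vocabulary size or the document length. We obtain it from the integral formula of Berndtsson and Andersson (1982) and a localization by fractional posteriors (see Bhattacharya et al., 2019).

### 1.2 Outline

Section 2 sets up the model and the objective. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 discusses what remains open. All proofs are in Appendices A and B.

## 2 Preliminaries

This section fixes notation, describes the model and the downstream task, and states our result informally.

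**Notation.** Let $\mathcal S_K$ be the probability simplex in $\mathbb R^K$. For complex vectors, $\langle a,b\rangle=\sum_v a_vb_v$, with no conjugation. For a signed or complex measure $\mu$, we write $\|\mu\|$ for the total mass of $|\mu|$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. Logarithms are natural.

### 2.1 Topic Models

We use the general topic model of Luo et al. (2023).

**Definition 2.1 (General Topic Model).** A model with $K\ge2$ topics and $V$ words consists of a matrix $A\in\mathbb R^{V\times K}$ whose columns are probability vectors, and a prior $\Pi$ on $\mathcal S_K$. A document is generated by drawing $w\sim\Pi$ and then drawing its words independently from $Aw$.

We assume nothing about $A$ or $\Pi$. Each document has $n+t$ words, with $n,t\ge1$. The visible part $x$ has $n$ words and the masked part $y$ has $t$ words. The *masking ratio* is
$$r=\frac{t}{n+t}.$$

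### 2.2 The Downstream Task

A *target* is a measurable function $P:\mathcal S_K\to[-1,1]$. We write $g(x)=\mathbb E[P(w)\mid x]$ for its posterior mean. The error of a probe $\theta$ on a representation $f$ is
$$\operatorname{err}(\theta,f)=\mathbb E_x\big|g(x)-\theta^\top f(x)\big|.$$
This error controls classification. If a label in $\{\pm1\}$ has mean $P(w)$ given $(w,x)$, then the risk of $\operatorname{sign}(\theta^\top f(x))$ exceeds the Bayes risk by at most $\operatorname{err}(\theta,f)$.

### 2.3 Self-Supervised Learning

A predictor $f$ maps $x$ to a probability vector indexed by the $V^t$ values of $y$. The reconstruction-based objective is
$$L(f)=\mathbb E_{x,y}\big[-\log f(x)_y\big].$$
It is minimized by $f^*(x)$, the conditional law of $y$ given $x$, and $L(f)-L(f^*)=\mathbb E_x\,\mathrm{KL}(f^*(x)\,\|\,f(x))$. We call $f$ *$\epsilon$-optimal* if this excess loss is at most $\epsilon$.

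For comparison we recall Theorems 3.1 and 3.3 of Luo et al. (2023). Suppose $\operatorname{rank}A=K$ and $P(w)=\langle\beta,w^{\otimes t}\rangle$. Let $\kappa$ be the largest $\ell_1$ norm of a column of the pseudo-inverse $A^\dagger$. Then some $\theta$ satisfies
$$\mathbb E_x\big(g(x)-\theta^\top f(x)\big)^2\le 2\|\beta\|^2\kappa^{2t}\epsilon \tag{1}$$
for every $\epsilon$-optimal $f$, where $\|\beta\|$ is the Euclidean norm.

**Theorem 2.2 (Informal).** *Fix $K$ and $r$. For every topic model with long enough documents and every target, an $\epsilon$-optimal predictor admits a linear probe with error $\tilde O(\epsilon^{\min(r,1/2)/2})$. No larger exponent is possible.*

Theorem 3.1 and Corollary 4.2 give the formal statements.

## 3 Uniform Guarantees for the Reconstruction-Based Objective

For $t<n$ and $\eta\in(0,1/2]$, put
$$\Gamma=\Big(\frac{10^5\,n}{\eta^2\,t}\Big)^{2K},\qquad \alpha=(1-\eta)\frac tn .$$
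Both depend on $n$ and $t$ only through the masking ratio.

**Theorem 3.1 (Main Result).** *Take any topic model, any target $P$ and any $\epsilon\in[0,1]$.*

*(a) If $t<n$, then for each $\eta\in(0,1/2]$ there is a $\theta\in\mathbb R^{V^t}$ such that every $\epsilon$-optimal $f$ satisfies*
$$\operatorname{err}(\theta,f)\le 2\Gamma\Big(\epsilon^{(1-\eta)r/2}+e^{-\eta^2t^2/(64n)}\Big).$$

*(b) If $t\ge n$, then there is a $\theta\in\mathbb R^{V^t}$ such that every $\epsilon$-optimal $f$ satisfies*
$$\operatorname{err}(\theta,f)\le 5\,(\epsilon n/t)^{1/4}+9\sqrt\epsilon .$$

At a fixed masking ratio, the second term in (a) is exponentially small in the document length. At $\epsilon=0$, part (b) says that every posterior mean is exactly linear in $f^*(x)$.

To see where the exponent comes from, note that Pinsker's inequality gives
$$\mathbb E_x\big(\theta^\top f(x)-\theta^\top f^*(x)\big)^2\le 2\epsilon\|\theta\|_\infty^2 \tag{2}$$
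for every $\epsilon$-optimal $f$. The bound (1) uses a probe that is exact on $f^*$, however large it is. We instead cap the size of the probe and accept some bias.

**Theorem 3.2 (Bounded Probes).** *For any topic model, any target and any $M>0$, there is a $\theta$ with $\|\theta\|_\infty\le M$ and*
$$\operatorname{err}(\theta,f^*)\le\begin{cases}\Gamma\big(M^{-1}+e^{-\eta^2t/32}\big)^{\alpha}&\text{if } t<n,\\[2pt] 3M^{-1}\sqrt{n/t}&\text{if } t\ge n\text{ and }M\ge6.\end{cases}$$

Balancing a bias of $M^{-t/n}$ against the noise $M\sqrt\epsilon$ from (2) gives $\epsilon^{r/2}$.

By duality, Theorem 3.2 reduces to a question about mixtures. For a signed measure $\mu$ on $\mathcal S_K$, define
$$D_m(\mu)=\Big\|\int (Aw)^{\otimes m}\,\mu(dw)\Big\|_1 .$$
If $\mu$ is the difference of two priors, this is twice the total variation distance between the laws of their $m$-word documents. It is nondecreasing in $m$ and at most $\|\mu\|$. The next result limits how fast it can grow, and is the core of the proof.

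**Theorem 3.3 (Extrapolation).** *For every $A$, every finite signed measure $\mu$ on $\mathcal S_K$, every $t<n$ and every $\eta\in(0,1/2]$,*
$$D_n(\mu)\le\Gamma\,\Big(D_t(\mu)+e^{-\eta^2t/32}\|\mu\|\Big)^{\alpha}\,\|\mu\|^{1-\alpha}.$$

**Squared error.** The bound (1) concerns squared error. We obtain uniform bounds for it after truncating the output of the probe to $[-1,1]$, an operation we denote by $\operatorname{clip}$.

**Corollary 3.4.** *In the setting of Theorem 3.1 with $\epsilon>0$, there is a $\theta$ such that every $\epsilon$-optimal $f$ satisfies*
$$\mathbb E_x\big(g(x)-\operatorname{clip}(\theta^\top f(x))\big)^2\le\begin{cases}8\Gamma\big(\epsilon^{(1-\eta)r/(2-r)}+e^{-\eta^2t^2/(64n)}\big)&\text{if }t<n,\\[2pt]16(\epsilon n/t)^{1/3}+144\,\epsilon&\text{if }t\ge n.\end{cases}$$

The proofs are in Appendix A.

## 4 Lower Bounds for the Reconstruction-Based Objective

We now show that the exponents in Theorem 3.1 are optimal. The probes in that theorem do not depend on $f$, but the lower bounds hold even for probes that do.

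**Theorem 4.1 (Optimal Exponents).** *There are absolute constants $c,\epsilon_0>0$ with the following properties. Write $\ell=\log(1/\epsilon)$.*

*(a) Let $0<\epsilon\le\epsilon_0$, $n\ge16\ell^2$ and $t\ge1$. There are a model with $K=2$ and $V=4$, a target, and an $\epsilon$-optimal $f$ such that every $\theta$ has*
$$\operatorname{err}(\theta,f)\ge c\,\epsilon^{r/2}/\sqrt\ell .$$

*(b) Let $0<\epsilon\le1$ and $t\ge n$. There are a model with $K=V=2$, a linear target, and an $\epsilon$-optimal $f$ such that every function of $f(x)$, linear or not, has mean absolute error at least*
$$\tfrac16\max\big\{(\epsilon n/t)^{1/4},\sqrt\epsilon\big\}.$$

The model in (a) is Latent Dirichlet Allocation with prior $\mathrm{Dir}(1/2,1/2)$ and $\kappa=1$. Its target is a polynomial, of degree at most $t$ when $t\ge\ell$. So the exponent $r/2$ is already forced by bounded targets and perfectly conditioned models of the kind that Luo et al. consider. This is consistent with (1) because $\|\beta\|$ is large.

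Let $\mathcal R$ be the supremum of $\inf_\theta\operatorname{err}(\theta,f)$ over all models with $K$ topics, all targets and all $\epsilon$-optimal $f$.

**Corollary 4.2.** *If $t\ge n$ and $0<\epsilon\le1$, then*
$$\tfrac1{12}\big((\epsilon n/t)^{1/4}+\sqrt\epsilon\big)\le\mathcal R\le9\big((\epsilon n/t)^{1/4}+\sqrt\epsilon\big).$$
*If $t<n$, $0<\epsilon\le\min(\epsilon_0,e^{-2})$ and $t^2/n\ge16\ell^3$, then*
$$c\,\ell^{-1/2}\,\epsilon^{r/2}\le\mathcal R\le5\,(10^5\ell^2n/t)^{2K}\,\epsilon^{r/2}.$$

This follows from Theorem 3.1 with $\eta=1/\ell$, and from Theorem 4.1 after adding unused topics.

**Dependence on the number of topics.** For fixed $r<1/2$ and fixed $\eta$, we have $\Gamma=e^{O(K)}$. For $r\ge1/2$ there is no such factor. This change at $r=1/2$ is a property of the problem.

**Theorem 4.3.** *For each $\rho\in(0,1)$ there are $c_\rho,K_\rho>0$ such that the following holds whenever $n\ge K\ge K_\rho$ and $t\le\rho n$. There are a model with $K$ topics of disjoint supports, a target, and an $e^{-c_\rho K}$-optimal $f$ with $\operatorname{err}(\theta,f)\ge1/7$ for every $\theta$.*

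Hence, at a ratio below $1/2$, a bound of the form $C(K)(\epsilon^{\gamma}+o_{n\to\infty}(1))$ with fixed $\gamma>0$ requires $C(K)=e^{\Omega(K)}$.

Finally, the exponent $1/3$ in Corollary 3.4 is optimal.

**Theorem 4.4.** *Let $t=n$ and $0<\epsilon\le1$. There are a model with $K=V=3$, a linear target, and an $\epsilon$-optimal $f$ such that every function of $f(x)$ has mean squared error at least $\epsilon^{1/3}/140$.*

The proofs are in Appendix B.

## 5 Conclusion and Limitations

A nearly optimal masked-word predictor linearly encodes every bounded posterior mean, in every topic model. The worst-case exponent grows in proportion to the masking ratio until half of the document is masked, and is constant from then on.

Our results complement (1) and do not replace it in every regime. For a fixed full-rank model and a fixed polynomial, (1) decays faster as $\epsilon\to0$. It also applies when very few words are masked, while Theorem 3.1(a) is informative only when $t^2/n$ is large compared with $K$. Our probes depend on the prior, whereas the probe in (1) does not. We do not study how many labels are needed to learn a probe, and we have not optimized $\Gamma$. For squared error with $r<1/2$ we have no matching lower bound, and the optimal exponent there remains open.

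## A Omitted Proofs in Section 3

Section A.1 sets up the duality and treats $t=n$ as a warm-up. Sections A.2 and A.3 derive the guarantees from Theorem 3.3, which is proved in Section A.4.

### A.1 Warm-Up Example: masking half of the document

Write $|z|=\max_{|u|\le1}uz$ and apply the minimax theorem to a bilinear function on two finite-dimensional cubes. This gives
$$\min_{\|\theta\|_\infty\le M}\operatorname{err}(\theta,f^*)=\max_{\|u\|_\infty\le1}\Big(\mathbb E[u(x)g(x)]-M\big\|\mathbb E[u(x)f^*(x)]\big\|_1\Big).$$
Fix a maximizer $u$. Put $h(w)=\mathbb E[u(x)\mid w]$ and $\mu(dw)=h(w)\Pi(dw)$. Since $x$ and $y$ are independent given $w$, we have $\mathbb E[u(x)f^*(x)]=\int(Aw)^{\otimes t}d\mu$. Also $\mathbb E[ug]=\mathbb E[hP]\le\|\mu\|$. Therefore
$$\min_{\|\theta\|_\infty\le M}\operatorname{err}(\theta,f^*)\le\|\mu\|-M\,D_t(\mu). \tag{3}$$
The measure $\mu$ was built from $n$ words, so $n$ words can detect it:
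$$\|\mu\|^2\le\mathbb E[h^2]=\Big\langle u,\int(Aw)^{\otimes n}d\mu\Big\rangle\le D_n(\mu). \tag{4}$$
Inequalities (3) and (4) hold for all $n$ and $t$. When $t=n$, they bound the bias by $\|\mu\|-M\|\mu\|^2\le1/(4M)$. Adding the noise $M\sqrt{2\epsilon}$ from (2) and optimizing $M$ gives error $(2\epsilon)^{1/4}$.

### A.2 Proof of Theorem 3.2

We need a standard estimate for majorities.

**Lemma A.1.** *Let $m$ be odd. Let $\mathrm{Maj}_m(h)$ be the expected sign of a sum of $m$ independent signs, each of mean $h$. Then $\mathrm{Maj}_m$ is odd, and $\mathrm{Maj}_m(h)\ge\frac13\min(1,h\sqrt m)$ for $h\in[0,1]$.*

*Proof.* Oddness follows by symmetry. With $m=2j+1$, the derivative is $m\binom{2j}{j}4^{-j}(1-h^2)^j\ge0$. We have $\binom{2j}j4^{-j}\ge1/\sqrt{2m}$. For $h^2\le1/m$ we also have $(1-h^2)^j\ge1-j/m\ge1/2$. So the derivative is at least $\sqrt m/3$ on $[0,1/\sqrt m]$. ∎

*Proof of Theorem 3.2.* Take $u,h,\mu$ from Section A.1 and write $D=D_t(\mu)$.

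Suppose $t<n$. We may assume that the right side of (3) is positive, so $D<\|\mu\|/M$. By (4) and Theorem 3.3,
$$\|\mu\|^2\le\Gamma\big(M^{-1}+e^{-\eta^2t/32}\big)^\alpha\|\mu\|.$$
Dividing by $\|\mu\|$ and using (3) proves the first case.

Suppose $t\ge n$. Let $m$ be the largest odd integer with $mn\le t$, so that $m\ge t/(3n)$. Take $m$ disjoint blocks of $n$ words from $y$. For each block, draw an independent sign whose mean is the value of $u$ on that block. Let $\psi(y)\in[-1,1]$ be the expected majority of these signs given $y$. Then $\mathbb E[\psi(y)\mid w]=\mathrm{Maj}_m(h(w))$, so
$$D\ge\mathbb E[h\,\mathrm{Maj}_m(h)]\ge\tfrac13\,\mathbb E\min\big(|h|,\sqrt m\,h^2\big).$$
Split $\mathbb E|h|$ according to whether $|h|>1/\sqrt m$, and apply Cauchy–Schwarz to the part where it is not. This gives $\|\mu\|\le3D+(3D/\sqrt m)^{1/2}$. For $M\ge6$ we conclude that
$$\|\mu\|-MD\le(3D/\sqrt m)^{1/2}-\frac{MD}2\le\frac3{2M\sqrt m}\le\frac3M\sqrt{\frac nt}.\qquad∎$$

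### A.3 Proof of Theorem 3.1 and Corollary 3.4

Let $\epsilon>0$. Take $\theta$ from Theorem 3.2, and let $b(M)$ be the bound stated there. By (2),
$$\operatorname{err}(\theta,f)\le b(M)+M\sqrt{2\epsilon}.$$

For $t<n$ we have $t/(2n)\le\alpha\le1$, so $b(M)\le\Gamma M^{-\alpha}+\Gamma e^{-\eta^2t^2/(64n)}$. Choose $M=\epsilon^{-1/(2+2\alpha)}$. Part (a) follows because $\alpha/(1+\alpha)\ge(1-\eta)r$. For part (b), choose $M=\max\{6,(n/(t\epsilon))^{1/4}\}$.

If $\epsilon=0$, then $f=f^*$ almost surely. Letting $\epsilon\downarrow0$ above bounds $\inf_\theta\operatorname{err}(\theta,f^*)$. This infimum is attained, since it is a distance to a finite-dimensional subspace.

For the corollary, put $e_1=g-\theta^\top f^*$ and $e_2=\theta^\top(f^*-f)$. Then
$$|g-\operatorname{clip}(\theta^\top f)|\le\min(2,|e_1|)+|e_2|.$$
Since $\min(2,|e_1|)^2\le2|e_1|$, the mean squared error is at most $4b(M)+4\epsilon M^2$. For $t<n$, choose $M=\epsilon^{-1/(2+\alpha)}$ and use $\alpha/(2+\alpha)\ge(1-\eta)r/(2-r)$. For $t\ge n$, choose $M=\max\{6,\epsilon^{-1/3}(n/t)^{1/6}\}$. ∎

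### A.4 Proof of Theorem 3.3

We work with Poisson word counts. Lemma A.2 proves the inequality for exponential test functions. Lemmas A.3 and A.4 write a general test function as a superposition of exponentials, which handles measures concentrated near one point. Lemma A.5 splits an arbitrary measure into such pieces.

Delete the zero rows of $A$. Put $\lambda=\lambda(w)=nAw$, so that $\sum_v\lambda_v=n$. Let $p_\lambda(N)$ be the probability of $N\in\mathbb N^V$ under independent Poisson counts with means $\lambda_v$. For $a>0$ and a complex measure $\nu$ on $\mathcal S_K$, define
$$\tilde D_a(\nu)=\sum_N\Big|\int p_{a\lambda}(N)\,d\nu\Big|\le\|\nu\|.$$
Given the sum of independent count vectors with means $a\lambda$ and $a'\lambda$, the way it splits does not depend on $w$. Hence
$$\sum_{N,N'}\Big|\int p_{a\lambda}(N)\,p_{a'\lambda}(N')\,d\nu\Big|=\tilde D_{a+a'}(\nu). \tag{5}$$

The first lemma applies a three-lines argument, in the manner of Polyanskiy et al. (2017), to all coordinates at once.

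**Lemma A.2.** *Let $0<a<1$, and let $z\in\mathbb C^V$ satisfy $|z_v|\le1$ for all $v$. Then*
$$\Big|\int e^{\langle z-1,\lambda\rangle}d\nu\Big|\le\tilde D_a(\nu)^a\,\|\nu\|^{1-a}.$$

*Proof.* By continuity we may assume $|z_v|<1$, so that $\operatorname{Re}\frac1{1-z_v}>\frac12$. For $\operatorname{Re}\omega\ge0$ define
$$\phi_v(\omega)=\Big(\frac1{1-z_v}+\frac{\omega-1}2\Big)^{-1},\qquad F(\omega)=\int e^{-\langle\phi(\omega),\lambda\rangle}d\nu .$$
Then $\operatorname{Re}(1/\phi_v)>\operatorname{Re}\omega/2$. Thus $F$ is holomorphic, $\operatorname{Re}\phi_v>0$, and $|F|\le\|\nu\|$.

On the line $\operatorname{Re}\omega=1/a$ we have $\operatorname{Re}(a/\phi_v)\ge1/2$, which means $|1-\phi_v/a|\le1$. Since
$$e^{-\langle\phi,\lambda\rangle}=\sum_Np_{a\lambda}(N)\prod_v(1-\phi_v/a)^{N_v},$$
we get $|F|\le\tilde D_a(\nu)$ on this line. The integral in the lemma is $F(1)$, so Hadamard's three-lines theorem gives the claim. ∎

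The next formula is of the type introduced by Berndtsson and Andersson (1982). We prove the version that we need.

**Lemma A.3.** *Let $F$ be entire on $\mathbb C^d$. Let $Q:\mathbb C^d\to\mathbb C^d$ be smooth and bounded, with bounded first derivatives. Suppose $|F(\xi)e^{-\langle Q(\xi),\xi\rangle}|\le Ce^{-c|\xi|}$ for some $C,c>0$. Then, for every $\xi_0$,*
$$F(\xi_0)=\pi^{-d}\int_{\mathbb C^d}F(\xi)\,e^{\langle Q(\xi),\xi_0-\xi\rangle}\det\Big(\frac{\partial Q_i}{\partial\bar\xi_j}\Big)\,d\xi,$$
*where $d\xi$ is Lebesgue measure.*

*Proof.* The form
$$F(\xi)\,e^{\langle p,\xi_0-\xi\rangle}\,dp_1\wedge d\xi_1\wedge\dots\wedge dp_d\wedge d\xi_d$$
is holomorphic of top degree on $\mathbb C^{2d}$, so it is closed. Its pullback under $p=Q(\xi)$ is $(2i)^d$ times the integrand above.

For $u\in[0,1]$ let $Q_u=(1-u)Q+u\,\overline{(\xi-\xi_0)}$. Because $Q$ is bounded, $F$ grows at most exponentially. Hence
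$$\big|Fe^{\langle Q_u,\xi_0-\xi\rangle}\big|=\big|Fe^{\langle Q,\xi_0-\xi\rangle}\big|^{1-u}\,\big|Fe^{-|\xi-\xi_0|^2}\big|^{u}\le C'e^{-c|\xi|}$$
uniformly in $u$. The first derivatives of $Q_u$ in $(u,\xi)$ grow at most linearly. Apply Stokes' theorem on the product of $[0,1]$ with a ball, and let the radius tend to infinity. The lateral boundary term vanishes in the limit, so the integrals at $u=0$ and $u=1$ agree. At $u=1$ the right side of the formula is $\pi^{-d}\int F(\xi)e^{-|\xi-\xi_0|^2}d\xi$. This equals $F(\xi_0)$ by the mean value property. ∎

For the rest of the proof, fix
$$\eta_0=\frac\eta4,\quad a=(1-\eta_0)\frac tn,\quad\sigma=\eta_0a,\quad k=\frac1{\eta_0},\quad s=\frac\sigma{48k},\quad\alpha'=(a-2\sigma)\Big(1-\frac1k\Big).$$
Define
$$H(\lambda,q)=\sum_v\big(\sqrt{\lambda_v}-\sqrt{q_v}\big)^2,\qquad\|\nu\|_q=\int e^{\sigma H(\lambda(w),q)/8}\,|\nu|(dw).$$

**Lemma A.4.** *Let $q=\lambda(w')$ with $w'$ in the relative interior of $\mathcal S_K$, so that every $q_v>0$. Then every finite signed measure $\nu$ satisfies*
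$$\tilde D_1(\nu)\le(264/s^2)^K\,\tilde D_{a-\sigma}(\nu)^{\alpha'}\,\|\nu\|_q^{1-\alpha'}.$$

*Proof.* **Step 1: tilted exponentials.** Let $z,b\in\mathbb C^V$ satisfy $|z_v|,|b_v|\le1$, and let $R\ge\sum_vq_v|b_v|^2$. We claim that
$$\Big|\int e^{\langle z-1,\lambda\rangle+s\langle b,\lambda-q\rangle}d\nu\Big|\le e^{sR/2}\,\tilde D_{a-\sigma}(\nu)^{\alpha'}\,\|\nu\|_q^{1-\alpha'}. \tag{6}$$

Write $H=H(\lambda,q)$ and $\delta_v=\sqrt{\lambda_v}-\sqrt{q_v}$. From $\lambda_v-q_v=2\sqrt{q_v}\,\delta_v+\delta_v^2$ and $\lambda_v\le2q_v+2\delta_v^2$ we get
$$|\langle b,\lambda-q\rangle|\le R/4+5H,\qquad\sum_v\lambda_v|b_v|^2\le2R+2H. \tag{7}$$
So the measure $\nu'=e^{s\langle b,\lambda-q\rangle}\nu$ satisfies $\|\nu'\|\le e^{sR/2}\|\nu\|_q$.

Under $N\sim p_{\sigma\lambda}$, the statistic
$$U(N)=e^{-s\langle b,q\rangle}\prod_v(1+sb_v/\sigma)^{N_v}$$
has mean $e^{s\langle b,\lambda-q\rangle}$. We bound its $k$-th moment. For complex $\omega$ with $k|\omega|\le1/2$,
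$$|1+\omega|^k\le e^{k\operatorname{Re}\omega+k|\omega|^2/2}\le1+k\operatorname{Re}\omega+2k^2|\omega|^2,$$
where we used $k\ge2$ and $e^x\le1+x+x^2$ for $|x|\le1$. Since $ks/\sigma=1/48$, this and (7) give
$$\begin{aligned}\log\mathbb E|U|^k&=-ks\operatorname{Re}\langle b,q\rangle+\sigma\sum_v\lambda_v\big(|1+sb_v/\sigma|^k-1\big)\\&\le ks\Big(\frac R4+5H+\frac{R+H}{12}\Big)\le\frac{ksR}2+\frac{\sigma H}8 .\end{aligned}$$

Let $T(N,N')=\int p_{\sigma\lambda}(N)\,p_{(a-2\sigma)\lambda}(N')\,d\nu$. By (5), $\sum|T|=\tilde D_{a-\sigma}(\nu)$. By the moment bound, $\sum|U|^k|T|\le e^{ksR/2}\|\nu\|_q$. Hölder's inequality now yields
$$\tilde D_{a-2\sigma}(\nu')\le\sum_{N,N'}|U(N)|\,|T(N,N')|\le e^{sR/2}\,\tilde D_{a-\sigma}(\nu)^{1-1/k}\,\|\nu\|_q^{1/k}.$$
Lemma A.2, applied to $\nu'$ at rate $a-2\sigma$, proves (6).

**Step 2: a superposition.** There are signs $u(N)$ such that $\tilde D_1(\nu)=\int F(\lambda)\,d\nu$, where
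$$F(\zeta)=\sum_Nu(N)\prod_ve^{-\zeta_v}\frac{\zeta_v^{N_v}}{N_v!}.$$
This function is entire on $\mathbb C^V$, and $|F(\zeta)|\le\exp\sum_v(|\zeta_v|-\operatorname{Re}\zeta_v)$.

Let the columns of $B\in\mathbb R^{V\times d}$ be a basis of the column space of $A$, so $d\le K$. For $\xi\in\mathbb C^d$ put $\Delta=B\xi$ and $\zeta=q+\Delta$. With $\tau=s/8$, define
$$\rho_v=\sqrt{q_v^2+|\Delta_v|^2},\qquad m_v=\sqrt{|\zeta_v|^2+\tau^2|\Delta_v|^2},$$
$$b_v=\frac{\bar\Delta_v}{\rho_v},\qquad z_v=\frac{\bar\zeta_v}{m_v},\qquad R=\langle b,\Delta\rangle=\sum_v\frac{|\Delta_v|^2}{\rho_v}.$$
For each $\xi$, the triple $(z,b,R)$ satisfies the hypotheses of Step 1. Also $R\ge\sum_v(|\Delta_v|-q_v)=\|B\xi\|_1-n$.

Since $q_v\le|\zeta_v|+|\Delta_v|$, we have $\rho_v^2\le2|\zeta_v|^2+3|\Delta_v|^2$, and so $m_v\ge\tau\rho_v/2$. It follows that
$$|\zeta_v|-z_v\zeta_v\le m_v-|\zeta_v|\le\frac{\tau^2|\Delta_v|^2}{m_v}\le\frac{2\tau|\Delta_v|^2}{\rho_v}.$$
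Summing over $v$ gives
$$\big|F(\zeta)\,e^{-\langle z-1,\zeta\rangle}\big|\le e^{sR/4}. \tag{8}$$

Let $Q(\xi)=B^\top(z-1+sb)$. This map is smooth and bounded, with bounded first derivatives, because $\rho_v\ge q_v>0$ and $m_v\ge\tau q_v/2$. By (8) and $\operatorname{Re}\langle z-1,q\rangle\le0$, we have $|F(\zeta)e^{-\langle Q,\xi\rangle}|\le e^{-3sR/4}$. This decays exponentially in $|\xi|$, so Lemma A.3 applies to $\xi\mapsto F(q+B\xi)$. Every $\lambda(w)$ has the form $q+B\xi_0$. Therefore
$$F(\lambda)=\pi^{-d}\int F(\zeta)\,e^{-\langle z-1,\zeta\rangle-sR}\;e^{\langle z-1,\lambda\rangle+s\langle b,\lambda-q\rangle}\,\det\Big(\frac{\partial Q}{\partial\bar\xi}\Big)\,d\xi .$$
The integrand decays exponentially, uniformly in $w$. We may thus integrate against $\nu$ and exchange the integrals. By (6) and (8),
$$\tilde D_1(\nu)\le\tilde D_{a-\sigma}(\nu)^{\alpha'}\|\nu\|_q^{1-\alpha'}\cdot\pi^{-d}\int e^{-sR/4}\Big|\det\frac{\partial Q}{\partial\bar\xi}\Big|\,d\xi. \tag{9}$$

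**Step 3: the total weight.** Let a prime denote $\partial/\partial\bar\Delta_v$. Then $\partial Q/\partial\bar\xi=B^\top\operatorname{diag}(z_v'+sb_v')\,B$, where
$$b_v'=\frac1{\rho_v}-\frac{|\Delta_v|^2}{2\rho_v^3}\in\Big[\frac1{2\rho_v},\frac1{\rho_v}\Big],\qquad|z_v'|=\Big|\frac1{m_v}-\frac{\bar\zeta_v(\zeta_v+\tau^2\Delta_v)}{2m_v^3}\Big|\le\frac2{m_v}\le\frac{32}{s\rho_v}.$$
Hence $|z_v'+sb_v'|\le(66/s)\,b_v'$. Since $B$ is real, the Cauchy–Binet formula gives
$$\Big|\det\frac{\partial Q}{\partial\bar\xi}\Big|\le(66/s)^dJ,\qquad J=\det\big(B^\top\operatorname{diag}(b_v')\,B\big).$$
Now apply Lemma A.3 to the constant function $1$, the map $(s/4)B^\top b$ and the point $\xi_0=0$. This gives the identity
$$\pi^{-d}\int e^{-sR/4}J\,d\xi=(4/s)^d .$$
So the last factor in (9) is at most $(264/s^2)^d\le(264/s^2)^K$. ∎

We localize with a fractional posterior built from a small extra sample. Let $dw'$ be Lebesgue measure on $\mathcal S_K$, and define
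$$\mathcal L_N(w')=\prod_v\lambda_v(w')^{N_v},\qquad\chi_N(w')=\frac{\mathcal L_N(w')^{1/4}}{\int\mathcal L_N^{1/4}},\qquad\bar\chi_w(w')=\sum_Np_{\sigma\lambda(w)}(N)\,\chi_N(w').$$
Both $\chi_N$ and $\bar\chi_w$ are probability densities.

**Lemma A.5.** *For every $w\in\mathcal S_K$,*
$$\int e^{\sigma H(\lambda(w),\lambda(w'))/8}\,\bar\chi_w(w')\,dw'\le21^K .$$

*Proof.* The function $\varphi(w')=\sigma H(\lambda(w),\lambda(w'))$ is continuous and convex, and it vanishes at $w$. Let $\mathcal B_j=\{\varphi\le j\}$ and $v_0=\operatorname{vol}\mathcal B_K>0$. For $j\ge K$, convexity gives $w+(K/j)(\mathcal B_j-w)\subseteq\mathcal B_K$. Thus $\operatorname{vol}\mathcal B_j\le v_0\,(1+(j/K)^{K-1})$ for all $j\ge0$, and
$$\int e^{-\varphi/8}dw'=\int_0^\infty\tfrac18e^{-j/8}\operatorname{vol}(\mathcal B_j)\,dj\le v_0\Big(1+\frac{8^{K-1}(K-1)!}{K^{K-1}}\Big)\le8^Kv_0. \tag{10}$$

Write $\lambda=\lambda(w)$ and $\lambda'=\lambda(w')$. Let $N\sim p_{\sigma\lambda}$ and $\Lambda(w')=\mathcal L_N(w')/\mathcal L_N(w)$. Because $\lambda$ and $\lambda'$ both sum to $n$, the Poisson generating function gives $\mathbb E\,\Lambda(w')^{1/2}=e^{-\varphi(w')/2}$.

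Next let $\mathcal B'=(w+\mathcal B_K)/2$, which has volume $2^{1-K}v_0$. Take $w'=(w+w'')/2$ with $w''\in\mathcal B_K$, and write $\lambda''=\lambda(w'')$. With the convention $0/0=0$,
$$\log\mathbb E\,\Lambda(w')^{-1}=\sigma\sum_v\frac{(\lambda_v-\lambda_v')^2}{\lambda_v'}=\sigma\sum_v\frac{(\lambda_v-\lambda_v'')^2}{2(\lambda_v+\lambda_v'')}\le\varphi(w'')\le K .$$
Let $Z=\int\Lambda^{1/4}dw'$. Restricting this integral to $\mathcal B'$ and using Jensen's inequality,
$$\mathbb EZ^{-2}\le(\operatorname{vol}\mathcal B')^{-3}\int_{\mathcal B'}\mathbb E\,\Lambda^{-1/2}\,dw'\le(\operatorname{vol}\mathcal B')^{-2}e^{K/2}.$$
By Cauchy–Schwarz,
$$\bar\chi_w(w')=\mathbb E\big[\Lambda(w')^{1/4}/Z\big]\le e^{-\varphi(w')/4}\,e^{K/4}\,2^K/v_0 .$$
Together with (10), this bounds the integral in the lemma by $(16e^{1/4})^K\le21^K$. ∎

*Proof of Theorem 3.3.* Put $\mu_{w'}(dw)=\bar\chi_w(w')\,\mu(dw)$, so that $\mu=\int\mu_{w'}\,dw'$. Expanding $\bar\chi_w$ and using (5), we get
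$$\int\tilde D_{a-\sigma}(\mu_{w'})\,dw'\le\sum_{N,N'}\Big|\int p_{\sigma\lambda}(N)\,p_{(a-\sigma)\lambda}(N')\,d\mu\Big|=\tilde D_a(\mu).$$
Lemma A.5 gives $\int\|\mu_{w'}\|_{\lambda(w')}\,dw'\le21^K\|\mu\|$. Apply Lemma A.4 to $\mu_{w'}$ with $q=\lambda(w')$ for each interior point $w'$, and then apply Hölder's inequality in $w'$:
$$\tilde D_1(\mu)\le\int\tilde D_1(\mu_{w'})\,dw'\le(5544/s^2)^K\,\tilde D_a(\mu)^{\alpha'}\,\|\mu\|^{1-\alpha'}.$$
We have $\alpha'=(1-\eta_0)^2(1-2\eta_0)\,t/n\ge\alpha$ and $\tilde D_a(\mu)\le\|\mu\|$. So we may replace $\alpha'$ by $\alpha$.

It remains to return to fixed lengths. Conditioning on the total count shows that, for every $a'>0$,
$$\tilde D_{a'}(\mu)=\sum_m\mathbb P\big(\mathrm{Pois}(a'n)=m\big)\,D_m(\mu).$$
The integer $n$ is a median of $\mathrm{Pois}(n)$, so $D_n(\mu)\le2\tilde D_1(\mu)$. The Chernoff bound gives $\mathbb P(\mathrm{Pois}((1-\eta_0)t)>t)\le e^{-\eta_0^2t/2}$, so
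$$\tilde D_a(\mu)\le D_t(\mu)+e^{-\eta^2t/32}\|\mu\|.$$
Finally, $s=\eta_0^2a/48\ge\eta^2t/(1000n)$ and $K\ge2$, so $2(5544/s^2)^K\le\Gamma$. ∎

## B Omitted Proofs in Section 4

Section B.1 constructs nearly optimal predictors on which every linear probe fails. Sections B.2 and B.3 use this construction, and Section B.4 treats squared error.

### B.1 Hiding a statistic from linear probes

Given a model, form its *split model* by replacing each word $v$ with two words $(v,+)$ and $(v,-)$, each carrying half of its probability in every topic. The signs say nothing about $w$. So $g$ and $f^*$ depend only on the unsigned words of $x$.

**Lemma B.1.** *In a split model, let $u$ be a function of the unsigned words of $x$ with $|u|\le1/2$. Put $\hat u(y)=\mathbb E[u(x)\mid y]$. There is a predictor $f$ with excess loss at most $\|\hat u\|_2^2$ such that, for every $\theta$,*
$$\operatorname{err}(\theta,f)\ge\tfrac13\big(\mathbb E[ug]-\|\hat u\|_2\|g\|_2\big).$$

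*Proof.* Let $\xi(x)$ be the product of the signs of the words in $x$. It is a uniform sign, independent of $w$, $y$ and the unsigned words of $x$ taken together. Set $\hat u=0$ on values of $y$ of probability zero. Define
$$Z(x)=1-\xi(x)\,\mathbb E[\hat u(y)\mid x],\qquad f(x)_y=f^*(x)_y\,\frac{1-\xi(x)\hat u(y)}{Z(x)}.$$
Then $f(x)$ is a probability vector. Using $\log Z\le Z-1$ and $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we get
$$\mathrm{KL}(f^*(x)\,\|\,f(x))\le\mathbb E[\hat u(y)^2\mid x].$$
This proves the bound on the excess loss.

Let $u'=(u+\xi)Z$, so that $|u'|\le3$. For each fixed value $y$, averaging over $\xi$ gives
$$\mathbb E_x[u'f(x)_y]=\mathbb E_x\big[(u+\xi)(1-\xi\hat u(y))f^*(x)_y\big]=\mathbb E_x\big[(u-\hat u(y))f^*(x)_y\big]=0 .$$
Hence, for every $\theta$,
$$3\operatorname{err}(\theta,f)\ge\mathbb E[u'(g-\theta^\top f)]=\mathbb E[u'g]=\mathbb E[ug]-\mathbb E[\hat u(y)g(x)].$$
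Cauchy–Schwarz finishes the proof. ∎

### B.2 Proof of Theorem 4.1

In this section $C$ denotes an absolute constant that may change from line to line.

For part (a), take the split version of the model with $A=I_2$ and $\Pi=\mathrm{Dir}(1/2,1/2)$. Under this prior, $w_1=(1-\cos\phi)/2$ with $\phi$ uniform on $[0,\pi]$. The target is $P=\cos k\phi$, the Chebyshev polynomial of degree $k\ge1$ in $w_2-w_1$. Let $X_m$ count the words from topic 1 among $m$ words, and put $g_m=\mathbb E[P\mid X_m]$.

The eigenvalue in (i) below is classical (see Diaconis et al., 2008). Estimate (ii) is related to the bounds of Vinayak et al. (2019) on the Bernstein coefficients of Chebyshev polynomials, but we need the exact constant in the exponent.

**Lemma B.2.**

*(i) We have $\mathbb E[g_m\mid w]=\gamma_mP(w)$, where $\gamma_m=\prod_{i=1}^k\frac{m-i+1}{m+i}$. If $k\le m/2$, then $\gamma_m\ge\exp(-k^2/m-k^4/m^3)$.*

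*(ii) For all $k,m\ge1$, we have $|g_m|\le C(1+k/\sqrt m)\,e^{-k^2/(2m)}$.*

*Proof.* (i) The operator $F\mapsto\mathbb E[\mathbb E[F\mid X_m]\mid w]$ is self-adjoint on $L^2(\Pi)$. We have
$$\mathbb E[w_1^j\mid X_m]=\prod_{i=1}^j\frac{X_m+i-1/2}{m+i}.$$
So the operator maps $w_1^j$ to a polynomial of degree at most $j$, in which $w_1^j$ has coefficient $\prod_{i\le j}\frac{m-i+1}{m+i}$. The orthogonal polynomials of $\Pi$ are therefore eigenfunctions with these eigenvalues, and $P$ is the one of degree $k$.

The $i$-th factor of $\gamma_m$ equals $(1-z)/(1+z)$ with $z=(i-\frac12)/(m+\frac12)$. The lower bound follows from $\log\frac{1+z}{1-z}\le2z+z^3$ on $[0,1/2]$.

(ii) Fix $j$ and let $p(z)=\binom mj\big(\frac{1-z}2\big)^j\big(\frac{1+z}2\big)^{m-j}$. Then
$$g_m(j)\,\mathbb P(X_m=j)=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\phi}p(\cos\phi)\,d\phi .$$
The integrand is entire and periodic, so we may replace $\phi$ by $\phi+i\tau$ with $\tau=k/m$. Since $|1\pm\cos(\phi+i\tau)|=\cosh\tau\pm\cos\phi$, we obtain
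$$|g_m(j)|\,\mathbb P(X_m=j)\le\frac{e^{-k\tau}\cosh^m\tau}\pi\int_0^\pi p(\cos\psi)\,d\phi,$$
where $\psi\in[0,\pi]$ is defined by $\cos\psi=\cos\phi/\cosh\tau$. Here $e^{-k\tau}\cosh^m\tau\le e^{-k^2/(2m)}$. Also $\sin\psi\ge\tanh\tau$ implies $|\partial\psi/\partial\tau|\le1$, so $|\psi-\phi|\le\tau$.

Define $\psi_0\in[0,\pi]$ by $\sin^2(\psi_0/2)=j/m$. Then $p(\cos\psi)=p(\cos\psi_0)\,e^{-m\,\mathrm{kl}}$, where $\mathrm{kl}$ is the divergence $\mathrm{KL}(\mathrm{Ber}(j/m)\,\|\,\mathrm{Ber}(\sin^2(\psi/2)))$. By Jensen's inequality,
$$\mathrm{kl}\ge-2\log\cos\frac{\psi-\psi_0}2\ge\frac{(\psi-\psi_0)^2}4 .$$
We have $\mathbb P(X_m=j)=4^{-m}\binom{2j}j\binom{2m-2j}{m-j}$, so Stirling's formula gives
$$p(\cos\psi_0)\le C\sqrt{\frac m{(j+1)(m-j+1)}}\le C\sqrt m\;\mathbb P(X_m=j).$$
Finally, $\int_0^\pi e^{-m(\psi-\psi_0)^2/4}d\phi\le2\tau+\sqrt{4\pi/m}$. Combining these bounds proves (ii). ∎

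*Proof of Theorem 4.1(a).* Assume $\ell\ge1$ and take $k=\lceil\sqrt{rn\ell}\,\rceil$. Using $n\ge16\ell^2$ and $rn/t=1-r$, we get
$$k\le\frac n2,\qquad r\ell\le\frac{k^2}n\le r\ell+1,\qquad\frac{k^4}{n^3}\le1,\qquad(1-r)\ell\le\frac{k^2}t\le4\ell .$$
Lemma B.2 therefore gives
$$\gamma_n\ge e^{-2}\epsilon^r,\qquad|g_n|\le C\sqrt\ell\,\epsilon^{r/2},\qquad|g_t|\le C\sqrt\ell\,\epsilon^{(1-r)/2}.$$

Let $\delta=c_1\epsilon^{r/2}/\sqrt\ell$ and $u=\delta g_n/\gamma_n$. Then $\mathbb E[u\mid w]=\delta P$, so $\hat u=\delta g_t$. For a small enough absolute constant $c_1$, we have $|u|\le1/2$ and $|\hat u|\le\sqrt\epsilon$. Moreover, $g=g_n$ and
$$\mathbb E[ug]=\delta\,\mathbb E[P^2]=\delta/2,\qquad\|\hat u\|_2\|g\|_2\le C\delta\ell\sqrt\epsilon\le\delta/4,$$
provided $\epsilon_0$ is small enough. Lemma B.1 gives an $\epsilon$-optimal $f$ with $\operatorname{err}(\theta,f)\ge\delta/12$ for all $\theta$. ∎

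*Proof of Theorem 4.1(b).* Let
$$\delta=\max\big\{\sqrt{\epsilon/2},\ (\epsilon n/(4t))^{1/4}\big\}\le1,\qquad\gamma=\delta/\sqrt n .$$
The words are $\pm1$, and the two topics have means $\gamma$ and $-\gamma$. The prior is uniform on the two pure topics, and $P=w_1-w_2$. Let $Q_\pm$ be the laws of $m$ words under the two topics. The posterior mean from $m$ words is $g_m=(Q_+-Q_-)/(Q_++Q_-)$, and
$$\mathbb Eg_m^2\le\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2=2-2(1-\gamma^2)^{m/2}\le2m\gamma^2 .$$

Let $f(x)$ be the marginal law of $y$, for every $x$. The joint law of $(x,y)$ has density $1+g_n(x)g_t(y)$ with respect to the product of its marginals. Bounding KL by $\chi^2$, the excess loss is at most
$$\mathbb Eg_n^2\cdot\mathbb Eg_t^2\le2\delta^2\min(1,2\delta^2t/n)\le\epsilon .$$

Any function of $f(x)$ is constant, and $g_n$ has a symmetric law. So the error is at least $\mathbb E|g_n|$. Let $n'\ge n/2$ be the largest odd integer at most $n$. Correlating $g_n$ with the majority of the first $n'$ words and using Lemma A.1,
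$$\mathbb E|g_n|\ge\mathrm{Maj}_{n'}(\gamma)\ge\frac\delta{3\sqrt2}=\frac16\max\big\{\sqrt\epsilon,(\epsilon n/t)^{1/4}\big\}.\qquad∎$$

### B.3 Proof of Theorem 4.3

We share a secret bit by means of a random linear code, a standard device in cryptography (see Chen et al., 2007). The visible words will reveal the bit and the masked words will not. Constants in this proof depend only on $\rho$, and $K$ is large.

Let $m=\lfloor(K-1)/2\rfloor$ and start from $A=I_K$. Label $2m$ of the topics by the pairs $(i,b)\in\{1,\dots,m\}\times\mathbb F_2$, and call one other topic null. Put
$$p_1=1-e^{-1},\qquad p_0=1-e^{-(1+\rho)/2}<p_1,\qquad d=\lfloor m(p_0+p_1)/2\rfloor .$$
Given $G_0,\dots,G_m\in\mathbb F_2^d$, define the prior as follows. Draw $\omega\in\mathbb F_2^d$ uniformly. Let $w$ put mass $1/n$ on the topic $(i,\langle G_i,\omega\rangle)$ for each $1\le i\le m$, and the remaining mass on the null topic. Let $S=(-1)^{\langle G_0,\omega\rangle}$ and $P(w)=\mathbb E[S\mid w]$, so that $g=\mathbb E[S\mid x]$.

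Let $I_x$ be the set of indices $i$ that occur in $x$. It is independent of $\omega$, and its law does not depend on the $G_i$. We have $g=S$ if $G_0\in\operatorname{span}\{G_i:i\in I_x\}$, and $g=0$ otherwise. The same holds for $\mathbb E[S\mid y]$, with $I_y$ in place of $I_x$.

Each index lies in $I_x$ with probability $1-(1-1/n)^n\ge p_1$. It lies in $I_y$ with probability $1-(1-1/n)^t$, which is at most $p_0$ for large $n$. The indicators of occupied bins are negatively associated, so their sum satisfies Hoeffding's inequality (Dubhashi and Ranjan, 1998). Hence, with $j=(p_1-p_0)m/4$, we have $|I_x|\ge d+j$ and $|I_y|\le d-j$, except with probability $e^{-\Omega(m)}$.

Now choose the $G_i$ independently and uniformly. A family of at least $d+j$ of them fails to span $\mathbb F_2^d$ with probability at most $2^{-j}$. The span of at most $d-j$ of $G_1,\dots,G_m$ contains $G_0$ with probability at most $2^{-j}$. So some fixed choice of the $G_i$ satisfies
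$$\|S-g\|_2^2+\|\mathbb E[S\mid y]\|_2^2\le\delta^2,\qquad\text{where }\delta^2=e^{-c_\rho K}.$$

Pass to the split model and take $u=g/2$. Then
$$\|\hat u\|_2\le\tfrac12\big(\|g-S\|_2+\|\mathbb E[S\mid y]\|_2\big)\le\delta,\qquad\mathbb E[ug]\ge\tfrac12(1-\delta^2).$$
Lemma B.1 gives a $\delta^2$-optimal $f$ on which every probe has error at least $(1-\delta^2)/6-\delta/3$. This is at least $1/7$ for large $K$. ∎

### B.4 Proof of Theorem 4.4

Let $p=\epsilon^{1/3}/2$. Both the words and the topics are named $+$, $-$ and $0$.

- Topic $\pm$ emits the word $\pm$ with probability $p/(2n)$, and otherwise emits $0$.
- Topic $0$ emits each of $+$ and $-$ with probability $1/(4n)$, and otherwise emits $0$.

Documents have pure topics. Topic $0$ has prior mass $p$, and each of the other two has mass $(1-p)/2$. The target is $P=w_+-w_-$.

Let $E_\pm$ be the event that $x$ has exactly one nonzero word and that this word is $\pm$. Then
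$$\mathbb P(E_\pm,\text{topic }\pm)\in[p/16,p/4],\qquad\mathbb P(E_\pm,\text{topic }0)\in[p/8,p/4].$$
So $g=\pm\gamma$ on $E_\pm$ for some $\gamma\in[1/5,2/3]$. The two events are equally likely, and $\mathbb P(E_+\cup E_-)\in[3p/8,p]$.

Let $Q_+,Q_-,Q_0$ be the laws of $y$ under the three topics. On $E_\pm$ we have $f^*=\gamma Q_\pm+(1-\gamma)Q_0$. Let $f$ be the average of these two vectors on $E_+\cup E_-$, and let $f=f^*$ elsewhere. On $E_\pm$, bounding KL by $\chi^2$ gives
$$\mathrm{KL}(f^*\,\|\,f)\le\frac{\gamma^2}{4(1-\gamma)}\sum_y\frac{(Q_+-Q_-)^2}{Q_0}\le\frac23\Big(\big(z+p^2/n\big)^n-z^n\Big),$$
where
$$z=\frac{(1-p/(2n))^2}{1-1/(2n)}\le1+\frac1n .$$
The right side is at most $\frac23e^2p^2\le5p^2$. So the excess loss is at most $5p^3\le\epsilon$.

Any function of $f(x)$ is constant on $E_+\cup E_-$. Its mean squared error is therefore at least $\gamma^2\cdot3p/8\ge\epsilon^{1/3}/140$. ∎
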